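# A Strongly Polynomial Algorithm for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a Markov decision process (MDP) can be solved with a number of arithmetic operations polynomial in its numbers of states and actions alone is a long-standing question. We give a deterministic algorithm that does so. Our analysis has two parts: (i) an upper bound on occupancy measures can be tightened against the flow constraints in a number of steps *independent of the horizon*, and (ii) this tightening reduces exact planning to polynomially many linear programs whose bit length does not depend on the data. The first part treats a stationary distribution as a softmax attention output over spanning trees, so that its sensitivity is bounded uniformly in the number of tokens and in the logits. For rational inputs, all intermediate numbers have polynomial size, and the result extends to average-cost and Blackwell optimality.

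## 1 INTRODUCTION

Planning in a known MDP is the basic computational task of reinforcement learning. It can be done in polynomial time by linear programming, but the resulting operation count depends on the numbers in the input. Littman et al. (1995, Section 3) recorded the question of whether a count polynomial in the numbers of states and actions is possible, that is, whether MDPs admit a *strongly polynomial* algorithm. There are two difficulties: (i) the Bellman operator stops contracting as the effective horizon $H=1/(1-\gamma)$ grows, and (ii) rare transitions create nested time scales, so the visit counts of two policies can differ by an arbitrarily large factor.

Earlier results avoid these difficulties by (i) fixing the discount factor (Ye, 2011; Hansen et al., 2013; Ju and Lan, 2024), (ii) assuming deterministic transitions (Papadimitriou and Tsitsiklis, 1987; Post and Ye, 2015), or (iii) allowing subexponential time (Kalai, 1992; Matoušek et al., 1996). For general MDPs with $n$ state–action pairs, Ye (2005) obtained $\mathrm{poly}(n)\log(2H)$ operations.

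A dependence on length also arises in the analysis of sequence models. Arda et al. (2026) remove it for shallow Transformers by observing that the derivative of attention is a softmax-weighted covariance of bounded tokens. Such a covariance is bounded however many tokens there are and however large the logits become. In this paper we use a classical perturbation bound for Markov chains that can be viewed in the same way, with spanning trees as tokens. Our contributions are the following.

- **Exact planning independent of the horizon.** Every discounted MDP can be solved with $\mathrm{poly}(n)$ operations (Theorem 1). To our knowledge, this is the first such bound with arbitrary transitions and an arbitrary discount factor.
- **Fast propagation of occupancy bounds.** A simple bottleneck-path iteration reaches its exact fixed point in $\mathrm{poly}(n)$ sweeps (Lemma 3).
- **Undiscounted criteria.** For rational data, the same guarantee holds for Blackwell and average-cost optimality, with no assumption on the chain structure (Proposition 1).

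**Technical challenges and ideas.** (i) The perturbation bound shows that an approximately conserved flow is close, on a logarithmic scale, to a conserved one. Because the bound is uniform in the logits, it survives the zero-temperature limit (Lemma 2). (ii) This forces bound propagation to converge geometrically on the logarithmic scale, and a counting argument turns geometric convergence into finite termination (Lemma 3). (iii) We shrink the bounds of a set of suspect actions by an arbitrarily large common factor and check the result with a low-precision linear program (Lemma 5). Only $O(n^2)$ such steps are needed before some action can be deleted (Lemma 7).

Proofs appear in Appendix A.

## 2 RELATED WORK

**Dependence on the horizon.** Policy iteration needs a number of iterations polynomial in $n$ and $H$ (Ye, 2011; Hansen et al., 2013), but it can need exponentially many without discounting (Fearnley, 2010). On the statistical side, episodic reinforcement learning admits guarantees with no horizon dependence (Zhang et al., 2022; Zhou et al., 2026). Theorem 1 is a computational counterpart for discounted planning.

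**Strongly polynomial linear programming.** Fixing variables by solving rounded programs goes back to Tardos (1986). Vavasis and Ye (1996) take long steps along straight parts of the central path. Allamigeon et al. (2022) bound the work of such methods by the number of straight pieces, which Dadush et al. (2024) show to be polynomial when each column has at most two nonzeros. Our shrinking bounds are modeled on the maximum central path used in the last two works. However, one of our steps may cross any number of pieces.

**Tools.** The entrywise perturbation bound in Lemma 1 is classical (cf. O'Cinneide, 1993), and we derive it through the covariance identity of Arda et al. (2026). Max-balanced graphs were studied by Schneider and Schneider (1991). In our setting the edges of one action must be scaled together. The counting step in Lemma 3 is a variant of a lemma of Goemans (see Radzik, 1998), and Lemma 6 is the parametric search of Megiddo (1979).

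**Comparison to Ye (2005).** This is the closest earlier result. **(i) Setting:** both algorithms return an exactly optimal policy for real-valued data. **(ii) Method:** Ye follows the central path, while we predict the magnitudes of distant points and then test the prediction. **(iii) Bound:** we remove the factor $\log H$, at the price of a much larger polynomial in $n$.

**Notation.** We write $[n]=\{1,\dots,n\}$. Inequalities and powers of vectors are entrywise. An *operation* is an addition, subtraction, multiplication, division or comparison.

## 3 PROBLEM SETUP

### 3.1 Markov Decision Processes

There are $S$ states and $n\ge S$ actions. Action $a\in[n]$ is available at state $s(a)$, has cost $c_a\in\mathbb R$, and has transition law $P(\cdot|a)$. Every state has an action, and $\gamma\in[0,1)$. A policy selects one action per state. It is optimal if it attains the minimal discounted cost $V^\star(s)$ at every state.

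Define $A_{s,a}=\mathbf 1\{s(a)=s\}-\gamma P(s|a)$, a matrix of rank $S$, and
$$\mathcal X=\{x\in\mathbb R^n: x\ge0,\ Ax=\mathbf 1/S\},\qquad z=c-A^\top V^\star .$$
We use the following standard facts (Puterman, 1994, Chapter 6). The gaps $z$ are nonnegative, and a policy is optimal exactly when its actions have zero gap. Every $x\in\mathcal X$ satisfies $\sum_ax_a=H$. Each policy has an occupancy vector in $\mathcal X$ that is at least $1/S$ on its own actions and zero elsewhere.

For the analysis, fix an optimal policy $\pi^\star$ with occupancy vector $x^\star$. Then
$$c^\top x-c^\top x^\star=z^\top x\qquad(x\in\mathcal X).\tag{1}$$

### 3.2 Flows

Add a state $0$ with a single action $0$. For $a\in[n]$ and $s\in[S]$, set
$$p(a,s)=\gamma P(s|a),\qquad p(a,0)=1-\gamma,\qquad p(0,s)=1/S .$$
Each pair with $p(a,s)>0$ is an edge from $s(a)$ to $s$. The resulting multigraph is strongly connected.

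A nonnegative vector $x=(x_0,\dots,x_n)$ gives the edge $(a,s)$ the weight $x_ap(a,s)$. We call $x$ a *circulation* if the incoming and outgoing weights have equal sums at every state. Appending $x_0=1$ identifies $\mathcal X$ with the circulations that have $x_0=1$.

We use the constants
$$m=(n+1)(S+1),\qquad \kappa=m^S,\qquad R=n\kappa^3,\qquad \theta=(2R^4)^{-n}.$$
There are at most $m$ edges, and each constant has $\mathrm{poly}(n)$ bits.

## 4 OVERVIEW OF MAIN RESULTS

The formal statements are in Section 5.4.

**(Informal) Theorem.** *An exactly optimal policy of any MDP with $n$ state–action pairs can be computed with $n^{O(1)}$ operations.*

Three points deserve emphasis.

- **No numerical parameters.** The count does not involve the discount factor, the transition probabilities or the gaps.
- **Both models of computation.** The count holds for real inputs, and bit sizes stay polynomial for rational inputs.
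- **Scope.** The degree of the polynomial is large and we have not optimized it. We make no claim of practical efficiency.

## 5 HORIZON-INDEPENDENT ANALYSIS

We first bound the sensitivity of stationary distributions. We then use this bound to propagate occupancy bounds and to test them.

### 5.1 Stationary Distributions as Attention

For positive edge weights $f$ on a strongly connected multigraph, let $\nu_f$ be the stationary law of the continuous-time chain with rates $f$. It is the unique probability vector for which the weights $\nu_f(\mathrm{tail}(e))f(e)$ are conserved at every vertex.

**Lemma 1 (Sensitivity).** *If there are at most $S+1$ vertices and $f\le f'\le Kf$, then for all $s,s'$,*
$$\frac{\nu_f(s)}{\nu_f(s')}\le K^S\,\frac{\nu_{f'}(s)}{\nu_{f'}(s')} .$$

**Definition 1.** For $\eta\ge1$, a vector $x\ge0$ is *$\eta$-balanced* if every edge of weight $w>0$ lies on a directed cycle whose edges all have weight at least $w/\eta$. Loops count as cycles. A $1$-balanced vector is called *balanced*.

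**Lemma 2 (Repair).** *Every circulation is $m$-balanced. If $x$ is $\eta$-balanced, then*

*(a) there is a circulation $y$ with $x/(m\eta)^S\le y\le x$;*

*(b) there is a balanced $b$ with $x/\eta^S\le b\le x$.*

**Remark 1.** Part (b) has no factor of $m$, so its error vanishes as $\eta\to1$. This is where uniformity in the logits is needed.

### 5.2 Propagating Upper Bounds

Let $\mathrm{cap}_x(s,s')$ be the maximum, over directed paths from $s$ to $s'$, of the smallest edge weight on the path. One *sweep* lowers each action until every edge it creates is no heavier than the best return path:
$$F(x)_a=\min\Big\{x_a,\ \min_{s\ne s(a):\,p(a,s)>0}\frac{\mathrm{cap}_x(s,s(a))}{p(a,s)}\Big\}.$$
A sweep takes $O(nS+S^3)$ operations by the Floyd–Warshall recursion.

**Lemma 3 (Closure).** *From any $u>0$, the iterates $F^k(u)$ reach a fixed point $G(u)>0$ within $O(m^2\log^2m)$ sweeps. It is the greatest balanced vector below $u$.*

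In particular, $G$ is monotone and $G(\lambda u)=\lambda G(u)$ for $\lambda>0$. By Lemma 2, we may fix a balanced $b^\star$ with
$$x^\star\le b^\star\le\kappa x^\star .$$

**Definition 2.** A vector $u>0$ is *safe* if it is balanced, $u\ge b^\star$, and $u_0\le\kappa$.

Given $v>0$, Fact 2 in the appendix computes a basis $I\subseteq[n]$ such that $\bar A=A_I^{-1}A$, with rows indexed by $I$, satisfies $|\bar A_{ij}|v_j/v_i\le2^S$. Let $\bar c=c-\bar A^\top c_I$ and
$$M(v)=\max_{a\in[n]}|\bar c_a|v_a,\qquad Z(v)=\max_{a\in[n]}z_av_a .$$
The algorithm can compute $M(v)$, whereas $Z(v)$ is unknown to it.

**Lemma 4 (Scaling).** *Let $v>0$ be balanced with $1\le v_0\le\kappa$. Then some $x^\circ\in\mathcal X$ satisfies $v/\kappa^2\le x^\circ\le\kappa v$. If $v$ is safe, then $Z(v)/R\le M(v)\le RZ(v)$.*

### 5.3 Testing a Long Step

The algorithm keeps a safe vector $u$, a set $N\subseteq[n]$ of suspect actions, and a scale $\mu>0$. For $t\in(0,1]$, let $u[t]$ equal $tu$ on $N$ and $u$ elsewhere. Since $tu$ is balanced and lies below $u[t]$,
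$$tu\le G(u[t])\le u,\qquad G(u[t])_a=tu_a\quad(a\in N).\tag{2}$$

The procedure **Test**$(t)$ computes $v=G(u[t])$ and makes three checks in order.

- **(T1)** Fail if $v_0<1$.
- **(T2)** Fail if $M(v)>R^2t\mu$.
- **(T3)** Let $\mathcal Q=\{x\in\mathcal X:x\le2\kappa\,u[t]\}$. For each $a\in N$, estimate
$$D_a=\min_{x\in\mathcal Q}\frac{c^\top x}{\theta t\mu}-\min_{x\in\mathcal Q}\Big(\frac{c^\top x}{\theta t\mu}-\frac{x_a}{v_a}\Big)$$
to within $1/(8\kappa)$. If some estimate exceeds $1/(4\kappa)$, fail and *flag* the first such $a$.

Otherwise the test passes. Thus (T3) asks whether a tiny subsidy for action $a$ changes the optimal value.

**Lemma 5 (Test).**

*(a) Test$(t)$ can be implemented with $\mathrm{poly}(n)$ operations, so that its control flow depends on $t$ only through comparisons of $\alpha t$ with $\beta$. Here $\alpha,\beta$ are computed from the MDP, from $(u,N,\mu)$, and from the outcomes of earlier comparisons.*

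*(b) If Test$(t)$ passes, then $x^\star_a\le tu_a/(2\kappa)$ for all $a\in N$, and $G(u[t'])$ is safe for every $t'\in[t/2,1]$.*

*(c) If $G(u[t])$ is safe, then (T1) does not fail, and a flagged action satisfies $z_au_a<\theta\mu$.*

**Lemma 6 (Search).** *Suppose Test$(1)$ passes and Test$(t_{\min})$ fails, where $0<t_{\min}<1$. With $\mathrm{poly}(n)$ operations one can find $t_{\min}\le t<t'\le\min\{2t,1\}$ such that Test$(t)$ fails and Test$(t')$ passes.*

**Remark 2.** Lemma 6 does not require the outcome of the test to be monotone in $t$.

### 5.4 Main Results

Set $t_{\min}=1/(2SH)$. Any smaller positive value also works. The procedure **Prune** is as follows.

0. Set $u\leftarrow G(\kappa,\kappa H,\dots,\kappa H)$.
1. *(New phase.)* Set $N\leftarrow[n]$ and $\mu\leftarrow M(u)$. If $\mu=0$, report that all policies are optimal and stop.
2. If Test$(t_{\min})$ passes, return $N$.
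3. If Test$(1)$ fails, set $t\leftarrow1$. Otherwise take $t$ from Lemma 6.
4. Record why Test$(t)$ fails. Then set $u\leftarrow G(u[t])$ and $\mu\leftarrow t\mu$.
5. If the failure was in (T2), go to step 1. If an action was flagged, remove it from $N$ and go to step 2.

**Lemma 7 (Progress).** *Prune executes step 2 at most $n(n+1)$ times. It either correctly reports that all policies are optimal, or returns a nonempty set of actions that $\pi^\star$ does not use.*

**Theorem 1 (Strongly polynomial planning).** *There is a deterministic algorithm that, given any MDP with $n$ actions, real data and $\gamma\in[0,1)$, returns an optimal policy after $\mathrm{poly}(n)$ operations. If the input is rational with bit length $L$, all intermediate numbers have bit length $\mathrm{poly}(L)$.*

Since $\gamma$ is unrestricted, a standard reduction (cf. Andersson and Miltersen, 2009) covers undiscounted problems too.

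**Proposition 1 (Average cost).** *For any MDP whose costs and transition probabilities are given as ratios of integers, a policy that is optimal for all discount factors sufficiently close to $1$ can be computed in strongly polynomial time. This policy minimizes the long-run average cost from every state.*

## 6 CONCLUSION

We showed that the arithmetic cost of exact planning need not grow with the horizon. A softmax sensitivity bound, taken to zero temperature, lets us propagate occupancy bounds quickly, and low-precision tests then identify actions to delete. Reducing the degree of the polynomial and treating two-player stochastic games are natural next questions.

# Supplementary Material

## A PROOFS

### A.1 Useful facts

**Fact 1 (Markov chain tree theorem; Freidlin and Wentzell, 1984, Chapter 6).** *The probability $\nu_f(s)$ is proportional to $\sum_T\prod_{e\in T}f(e)$, where $T$ ranges over the spanning trees directed toward the root $s$.*

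**Fact 2 (Pivoting).** *Given $v>0$, Gauss–Jordan elimination finds a basis $I$ with $|\bar A_{ij}|v_j/v_i\le2^S$. It uses $v$ only to compare multiples of its coordinates.*

*Proof.* Process the rows of $A\,\mathrm{diag}(v_1,\dots,v_n)$ in order. The current row is nonzero because $A$ has rank $S$. Divide it by an entry of largest absolute value, and eliminate that column from all other rows. The current row now has entries in $[-1,1]$, and the largest absolute entry of each earlier row at most doubles. The final matrix has entries $\bar A_{ij}v_j/v_i$. The same pivots result from eliminating in the unscaled matrix and maximizing $|A'_{ij}|v_j$ over $j$, where $A'$ is the current unscaled matrix. ∎

**Fact 3 (Rounded linear programs).** *Let $B\ge1$ be an integer. Consider $\min\{g^\top\xi:C\xi\le h\}$ with $k\le n$ variables and at most $2n$ constraints. Suppose all data have absolute value at most $B$, the feasible set lies in $[0,B]^k$, and some $\xi^\circ$ has slack at least $1/B$ in every constraint. Let $\delta$ be the largest power of two not exceeding $1/(5n^2B^5)$. From approximations of the data with error at most $\delta$ and $O(\log(2nB))$ bits each, the optimal value can be found to within $1/B$ in $\mathrm{poly}(n,\log B)$ bit operations.*

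*Proof.* Denote the approximations by tildes and let $\omega=(nB+1)\delta$. Minimize $\tilde g^\top\xi$ exactly over
$$\{\xi\in[0,B]^k:\tilde C\xi\le\tilde h+\omega\mathbf 1\},$$
which takes time polynomial in the bit length (Khachiyan, 1979). This set contains the true feasible set, and each of its points satisfies $C\xi\le h+2\omega\mathbf 1$. Hence $(1-\lambda)\xi+\lambda\xi^\circ$ is feasible for the original program when $\lambda=2\omega B\le1$. The two optimal values therefore differ by at most $\lambda nB^2+nB\delta\le5n^2B^4\delta\le1/B$. ∎

### A.2 Proof of Lemma 1

Give each rooted spanning tree $T$ the token $X_T$, its edge indicator vector, which has at most $S$ ones. Put $\Delta=\log(f'/f)$. For $\tau\in[0,1]$, let $\alpha$ be the softmax of the logits $\langle X_T,\log f+\tau\Delta\rangle$. By Fact 1, the stationary law for the rates $fe^{\tau\Delta}$ is the attention output
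$$\nu_\tau(s)=\sum_T\alpha_T\,\mathbf 1\{\mathrm{root}(T)=s\}.$$
Let $Y_T=\langle X_T,\Delta\rangle\in[0,S\log K]$. The softmax Jacobian is $\mathrm{diag}(\alpha)-\alpha\alpha^\top$, so
$$\frac{d\nu_\tau(s)}{d\tau}=\mathrm{Cov}_\alpha\big(\mathbf 1\{\mathrm{root}=s\},Y\big)=\nu_\tau(s)\big(\mathbb E_\alpha[Y\mid \mathrm{root}=s]-\mathbb E_\alpha Y\big).$$
Thus the derivative of $\log(\nu_\tau(s)/\nu_\tau(s'))$ is a difference of two conditional means of $Y$. Its absolute value is at most $S\log K$. Integrating over $\tau$ proves the lemma. ∎

### A.3 Proof of Lemma 2

The first claim and part (a) hold for arbitrary nonnegative coefficients $p(a,s)$, since their proofs use no normalization.

The edge weights of a circulation decompose into at most $m$ cycle flows. An edge of weight $w$ therefore lies on a cycle carrying at least $w/m$, which proves the first claim.

**(a)** Let $f$ be the edge weights of $x$, and discard edges of weight zero. For each remaining edge $e$, send flow $f(e)$ around a simple cycle provided by Definition 1. The sum $f'$ of these flows is conserved at every state, and $f\le f'\le m\eta f$.

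Every remaining edge lies on a cycle, so the graph is a disjoint union of strongly connected components. On each component $\nu_{f'}$ is uniform, and Lemma 1 gives $\max\nu_f/\min\nu_f\le(m\eta)^S$. Set $y_a=x_a\nu_f(s(a))/\max\nu_f$, using the component of $s(a)$. This is the required circulation.

**(b)** For $\beta\ge1$, the vector $x^\beta$ is $\eta^\beta$-balanced for the coefficients $p^\beta$. Part (a) gives a circulation $y_\beta$ for these coefficients with
$$m^{-S/\beta}\eta^{-S}x\le y_\beta^{1/\beta}\le x .$$
By the first claim, $y_\beta^{1/\beta}$ is $m^{1/\beta}$-balanced for $p$. Let $\beta\to\infty$ along a sequence on which these vectors converge and the cycle assigned to each edge is fixed. Such a sequence exists because there are finitely many simple cycles. The limit is balanced and lies between $x/\eta^S$ and $x$. ∎

### A.4 Proof of Lemma 3

The map $F$ is monotone, satisfies $F(x)\le x$, and fixes exactly the balanced vectors. The iterates $x^k=F^k(u)$ are positive by strong connectivity, and they decrease to a limit $x^\infty$. A balanced vector that lies below one iterate lies below all later iterates, and hence below $x^\infty$. It remains to bound the number of sweeps.

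**Geometric convergence.** Put
$$\Delta_k=\sum_{a=0}^n\log\frac{x^k_a}{x^{k+1}_a},\qquad \Phi_k=\sum_{j\ge k}\Delta_j=\sum_{a=0}^n\log\frac{x^k_a}{x^\infty_a}.$$
We have $x^k\le e^{\Delta_k}F(x^k)$, so $x^k$ is $e^{\Delta_k}$-balanced. Lemma 2(b) gives $x^\infty\ge e^{-S\Delta_k}x^k$. Therefore $\Phi_k\le m\Delta_k$, and $\Phi_{k+1}\le(1-1/m)\Phi_k$. With $\ell=\lceil m\log(2m)\rceil$,
$$\Phi_{k+\ell}\le\Phi_k/(2m)\le\Delta_k/2.\tag{3}$$

**Finite termination.** Suppose $\Delta_{(q-1)\ell}>0$. Then $\Delta_0,\Delta_\ell,\dots,\Delta_{(q-1)\ell}$ are all positive. By (3), each exceeds the sum of the later ones, so their $2^q$ subset sums are distinct.

Each coordinate of $x^{k+1}$ is a coordinate of $x^k$, possibly multiplied by a ratio of two coefficients $p(a,s)$. Hence $\log x^k_a$ is an integer combination of the at most $2m$ numbers $\log u_{a'}$ and $\log p(a',s)$, with coefficients of $\ell_1$ norm at most $2k+1$. It follows that $\Delta_k$ is such a combination with norm at most $4m(k+1)$, and each subset sum is one with norm at most $4m\ell q^2$. Counting coefficient vectors gives
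$$2^q\le(8m\ell q^2+1)^{2m}.$$
Thus $q=O(m\log m)$, and $\Delta_k=0$ for some $k=O(m^2\log^2m)$. ∎

### A.5 Proof of Lemma 4

Lemma 2(a) gives a circulation $y$ with $v/\kappa\le y\le v$. Since $1/\kappa\le y_0\le\kappa$, the point $x^\circ=y/y_0$ has the stated properties.

Now let $v$ be safe. Because $c-z$ lies in the row space of $A$, we have $\bar c=z-\bar A^\top z_I$. Therefore
$$M(v)\le(1+S2^S)Z(v)\le RZ(v).$$
Conversely, $x^\circ$ and $x^\star$ both lie between $0$ and $\kappa v$, and $c-\bar c$ lies in the row space of $A$. By (1),
$$Z(v)/\kappa^2\le z^\top x^\circ=\bar c^{\top}(x^\circ-x^\star)\le n\kappa M(v).\qquad∎$$

### A.6 Proof of Lemma 5

**(a) Implementation.** Lemma 3 and Fact 2 cover (T1) and (T2). Sweeps only compare numbers and multiply them by constants. So every coordinate they produce has the form $\alpha$ or $\alpha t$, and all comparisons up to this point have the required form.

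Suppose both checks succeed. For $x\in\mathcal Q$, Lemma 2 gives a balanced $b$ with $x/\kappa\le b\le x\le2\kappa u[t]$. Then $b\le2\kappa v$, so $x\le2\kappa^2v$. In the variables $\xi_a=x_a/v_a$, the set $\mathcal Q$ is therefore described by
$$\xi_i=\frac{r_i}{v_i}-\sum_{j\notin I}\frac{\bar A_{ij}v_j}{v_i}\,\xi_j\quad(i\in I),\qquad 0\le\xi_a\le\min\Big\{\frac{2\kappa\,u[t]_a}{v_a},\,2\kappa^2\Big\}\quad(a\in[n]),$$
where $r=A_I^{-1}\mathbf 1/S$. Eliminate the variables indexed by $I$. We verify the hypotheses of Fact 3.

- The point $x^\circ$ of Lemma 4 has $\kappa^{-2}\le\xi^\circ_a\le\kappa$, while all upper bounds are at least $2\kappa$. Its slack is thus at least $\kappa^{-2}$.
- Substituting $\xi^\circ$ into the equations gives $|r_i|/v_i\le\kappa(1+n2^S)$.
- Up to a constant that cancels in $D_a$, the function $c^\top x/(\theta t\mu)$ has coefficients $\bar c_jv_j/(\theta t\mu)$. By (T2), these are at most $R^2/\theta$ in absolute value.

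So Fact 3 applies to both programs defining $D_a$, with $B=2R^2/\theta$. Here $\log B=\mathrm{poly}(n)$, and the total error is at most $2/B\le1/(8\kappa)$.

Each datum is a sum of at most two terms $\alpha t^k$ with $k\in\{-1,0,1\}$, each of absolute value at most $B$. Approximate each term to within $\delta/2$ by bisection. This takes $\mathrm{poly}(n)$ comparisons with constants, and each has the required form after multiplying by $t$ if necessary. The rest of the computation uses only the rounded numbers.

**(b) Passing.** If the test passes, then $D_a\le1/(2\kappa)$ for all $a\in N$. Substituting any minimizer $\hat x$ of $c^\top x$ over $\mathcal Q$ into the second program gives $\hat x_a/v_a\le D_a$. By (2), every such minimizer satisfies
$$\hat x_a\le tu_a/(2\kappa)\qquad(a\in N).\tag{4}$$

Fix one minimizer and consider the segment from it to $x^\star$. The segment lies in $\mathcal X$. It obeys the upper bounds of $\mathcal Q$ outside $N$, because $x^\star\le u$. Its points cost at most $c^\top\hat x$, so those lying in $\mathcal Q$ are minimizers and satisfy (4).

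If the segment left $\mathcal Q$, its last point in $\mathcal Q$ would have $x_a=2\kappa tu_a$ for some $a\in N$, contradicting (4). Thus $x^\star$ lies in $\mathcal Q$ and satisfies (4).

Consequently $b^\star_a\le\kappa x^\star_a\le tu_a/2$ on $N$. For $t'\in[t/2,1]$ we obtain $b^\star\le u[t']$, and hence $b^\star\le G(u[t'])\le u$. So $G(u[t'])$ is safe.

**(c) Flagging.** If $v$ is safe, then $v_0\ge x^\star_0=1$ and $x^\star\in\mathcal Q$. Suppose $a\in N$ has $z_au_a\ge\theta\mu$. By (1) and (2), every $x\in\mathcal Q$ satisfies
$$\frac{c^\top x-c^\top x^\star}{\theta t\mu}\ge\frac{z_ax_a}{\theta t\mu}\ge\frac{x_a}{v_a}.$$
Hence $D_a=0$, and $a$ is not flagged. ∎

### A.7 Proof of Lemma 6

Maintain values $t_-<t_+$ at which the test fails and passes, respectively, starting from $t_{\min}$ and $1$. Simulate the test with $t$ as a symbol ranging over $(t_-,t_+)$.

By Lemma 5(a), each comparison has at most one critical value of $t$. If this value lies in the open interval, run the test there numerically and replace the endpoint that has the same outcome. The comparison now has a single answer throughout the open interval, so the simulation can continue.

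The simulated run agrees with the actual run for every $t$ in the current open interval. It therefore ends after $\mathrm{poly}(n)$ steps, each costing at most one numerical test. At that point the outcome is constant on $(t_-,t_+)$.

If $t_+\le2t_-$, return $(t_-,t_+)$. Otherwise return $(t_-,2t_-)$ if the constant outcome is a pass, and $(t_+/2,t_+)$ if it is a failure. ∎

### A.8 Proof of Lemma 7

**Correctness.** The initial $u$ is safe, because $b^\star\le\kappa x^\star\le(\kappa,\kappa H,\dots,\kappa H)$. In step 4, either $t=1$ and $u$ is unchanged, or the test passes at some $t'\in(t,2t]$. Lemma 5(b) shows that $u$ stays safe. By Lemma 5(c), the recorded failure is never in (T1), so step 5 covers all cases.

If $\mu=0$ in step 1, then Lemma 4 gives $z=0$, and all policies are optimal. If step 2 returns $N$, then Lemma 5(b) and $u_a\le\kappa H$ give $x^\star_a<1/S$ on $N$. Hence $\pi^\star$ uses no action of $N$.

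**Within a phase.** Put $\rho_a=z_au_a/\mu$ and $\bar\rho=\max_a\rho_a=Z(u)/\mu$. The following hold.

(i) At the start of the phase, $1/R\le\bar\rho\le R$, by Lemma 4.

(ii) Each $\rho_a$ is nondecreasing, and it is constant while $a\in N$, by (2).

(iii) An action that leaves $N$ had $\rho_a<\theta$ at the start of the phase, by (ii) and Lemma 5(c).

(iv) At all times $\bar\rho\le2R^3$. Indeed, an update with $t=1$ changes nothing. For any other update, $G(u[t'])$ is safe and passes (T2), so
$$Z(G(u[t]))\le Z(G(u[t']))\le R\cdot R^2t'\mu\le2R^3t\mu .$$

Since $\theta<1/R$, properties (i) and (iii) show that $N$ never becomes empty. A phase therefore executes step 2 at most $n$ times.

**Number of phases.** Define the *share* of action $a$ as $\rho_a/\bar\rho=z_au_a/Z(u)$. Resetting $\mu$ does not affect it. By (i), (ii) and (iv), a share falls by a factor of at most $2R^4$ during one phase.

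Suppose a phase ends through (T2). After the update, $M(u)>R^2\mu$, so Lemma 4 gives $\bar\rho>R$. Choose an action attaining $\bar\rho$ and call it the *witness* of the phase. By (i) and (ii), it has left $N$. By (i) and (iii), its share at the start of the phase was less than $\theta R$. Its share at the end is $1$.

Suppose the same action were the witness of phases $i<j\le n+1$. Its share at the start of phase $j$ would be at least
$$(2R^4)^{-(j-i-1)}\ge(2R^4)^{-(n-1)}>\theta R,$$
a contradiction. There are only $n$ actions, so phase $n+1$ cannot end through (T2). Hence there are at most $n+1$ phases. ∎

### A.9 Proof of Theorem 1

**Operation count.** If $n=S$, return the only policy. Otherwise run Prune. If it reports that all policies are optimal, return any policy. If it returns $N$, delete these actions and repeat. The smaller MDP still contains $\pi^\star$, so its optimal values are unchanged. There are at most $n$ calls, and each takes $\mathrm{poly}(n)$ operations by Lemmas 3, 5, 6 and 7.

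**Bit length.** Each call starts afresh, so it suffices to consider one call. The entries of the unscaled tableaux and reduced costs are ratios of subdeterminants, and they can be computed with $\mathrm{poly}(n)L$ bits (Edmonds, 1967). By Lemma 3, every number formed while computing $G$ is an input coordinate times $\mathrm{poly}(n)$ factors $p(a,s)^{\pm1}$. The rounded programs have $\mathrm{poly}(n)$ bits.

It remains to control the values of $t$. We distinguish two cases. They can be told apart with $O(n^2)$ operations by squaring $2$ repeatedly, stopping early if the result exceeds $H$.

*Case $\log_2H\le2^{n^2}$.* Take $t_{\min}=2^{-J}$, where $J$ is the least power of two with $2^J\ge2SH$. Implement Lemma 6 by bisection over the exponents $j\in\{0,\dots,J\}$ of $t=2^{-j}$, keeping one passing and one failing endpoint until they are adjacent. This needs $O(n^2)$ tests, and each power is computed with $O(n^2)$ operations. Every $t$ has $O(L)$ bits. Each update therefore adds at most $\mathrm{poly}(n)L$ bits to $\mu$ and to the coordinates of $u$.

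*Case $\log_2H>2^{n^2}$.* Here $L\ge2^{n^2}$, since the input contains $\gamma$. Use the search of Section A.7. Suppose $\mu$ and the coordinates of $u$ have at most $\sigma$ bits. Each critical value is a product of at most two of these numbers or their reciprocals, and a number of $\mathrm{poly}(n)L$ bits. So one update raises $\sigma$ to at most $3\sigma+\mathrm{poly}(n)L$. Throughout the call,
$$\sigma\le3^{n(n+1)}\,\mathrm{poly}(n)\,L=\mathrm{poly}(L).\qquad∎$$

### A.10 Proof of Proposition 1

Let $D$ be the product of the (positive) denominators in the input. Put $C=\max\{D,\max_a|Dc_a|\}$ and $K=2(2SC)^{2S}$. These numbers take $\mathrm{poly}(n)$ operations to compute and have polynomial bit length.

Write $\gamma=1-\varepsilon$ and apply Cramer's rule to $D(\mathrm{Id}-\gamma P_\pi)V^\pi=Dc_\pi$. This expresses $V^\pi(s)$ as a ratio of integer polynomials in $\varepsilon$, each with coefficient $\ell_1$ norm at most $(2SC)^S$. The denominator is positive for $0<\varepsilon\le1$. Hence $V^\pi(s)-V^{\pi'}(s)$ has the sign of an integer polynomial with coefficient $\ell_1$ norm at most $K$.

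If this polynomial is nonzero, its lowest-order term dominates the rest on $(0,1/K]$. Its sign is therefore constant on that interval. So a policy optimal at $\gamma=1-1/K$ is optimal for all larger $\gamma<1$, and Theorem 1 finds one. Such a Blackwell-optimal policy is average-cost optimal from every state (Puterman, 1994, Chapter 10). ∎
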